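\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\an}{\operatorname{an}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{A Dichotomy for Rank Constraints\\ in Linear Acyclic Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
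In this paper we study the generic ranks of matrices of moments and cumulants in Linear Non-Gaussian Acyclic Models (LiNGAM). For submatrices of the covariance matrix, these ranks are given by trek separation. Let $T_{A,B\times C}$ be the matrix of third moments $\mathbb E[X_aX_bX_c]$ with rows $a\in A$ and columns $(b,c)\in B\times C$. A similar formula holds for it when $|B|=1$ or $A\subseteq C$. We prove that already for $|B|=2$, with $A$ and $C$ of unbounded size, computing its generic rank from the graph is polynomial-time equivalent to symbolic determinant identity testing. With no complexity assumption, we also prove that this rank is not definable in fixed-point logic with counting, which expresses cuts, flows, matchings and linear programs, and that it is not the minimum cost of a separator definable in monadic second-order logic. Finally, we classify the flattenings of cumulants of any order whose indices range independently over one vertex, an arbitrary set, or all vertices. Each such format either has a trek separation formula or meets all three obstructions.
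\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) $G=(V,E)$ defines a linear causal model through the equations
\begin{equation}\label{eq:sem}
X_v=\sum_{u\to v\in E}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V,
\end{equation}
in which the errors $\varepsilon_v$ are independent and centered. Many methods for learning $G$ test whether a matrix of moments of $X$ has low rank. To interpret such a test, one needs to know which graphs force the rank to drop.

For covariances the answer is the trek separation theorem of Sullivant, Talaska and Draisma~\cite{STD}: the generic rank of every submatrix is the size of a smallest separator. Non-Gaussian errors make higher moments informative~\cite{Shimizu}, and several algorithms use ranks of matrices built from them~\cite{WD,SRD,DGNRW}. Gigliotti and Robeva~\cite{GR} proved that one such rank condition per vertex cuts out the model of second and third moments. They then asked which other choices of rows and columns lead to a drop in rank, and found a family of them. A complete answer would be a trek separation theorem for matrices of third moments.

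We show where such a theorem holds and where it breaks down. The matrix $T_{A,B\times C}$ has a separation formula if $|B|=1$ or $A\subseteq C$ (Theorem~\ref{thm:sep}). This covers the matrices of~\cite{GR}, where $C=V$. Our main result, Theorem~\ref{thm:main}, concerns the next case, $|B|=2$ with $A$ and $C$ arbitrary. There, deciding whether one determinant vanishes on the model is as hard as deciding whether an arbitrary symbolic determinant is zero. Moreover, two broad classes of graphical criteria, each containing trek separation, unconditionally fail to give the rank. Theorem~\ref{thm:dich} extends this to a dichotomy for cumulants of all orders, for flattenings whose index sets are chosen independently.

The mechanism is visible in a small example.

\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=0pt,minimum size=1.7em}]
\node (7) at (0,2.6) {$7$}; \node (8) at (1.6,2.6) {$8$};
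\node (9) at (3.2,2.6) {$9$}; \node (10) at (4.8,2.6) {$10$};
\node (3) at (0,1.1) {$3$}; \node (4) at (1.6,1.1) {$4$};
\node (5) at (3.2,1.1) {$5$}; \node (6) at (4.8,1.1) {$6$};
\node (1) at (0.8,0) {$1$}; \node (2) at (4,0) {$2$};
\foreach \a/\b in {7/3,7/5,8/3,8/6,9/4,9/5,10/4,10/6,3/1,4/1,5/2,6/2}
  \draw[->,>=latex] (\a) -- (\b);
\end{tikzpicture}
\caption{A DAG in which a determinant of third moments vanishes by cancellation.}
\label{fig:ex}
\end{figure}

\begin{example}\label{ex}
In Figure~\ref{fig:ex}, take $A=\{3,\dots,10\}$, $B=\{1,2\}$ and $C=\{3,4,5,6\}$, and write $t_{abc}=\mathbb E[X_aX_bX_c]$. For $a\in A$, we can expand $t_{a12}$ by the equation for $X_2$ or by the equation for $X_1$. This gives
\[
\lambda_{52}t_{a15}+\lambda_{62}t_{a16}=\lambda_{31}t_{a23}+\lambda_{41}t_{a24},
\]
so the $8\times8$ matrix $T_{A,B\times C}$ is singular. Yet one can assign to the eight columns $(b,c)$ eight distinct common ancestors of $b$ and $c$. There are exactly two such assignments, and their contributions to the determinant cancel. We will use this cancellation to copy an unknown from one part of a graph to another without multiplying it by an edge weight.
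\end{example}

Section~\ref{sec:background} gives background and prior work. Section~\ref{sec:main} states the results for third moments, and Section~\ref{sec:additional} treats higher cumulants and polytrees. The proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} lists what remains open.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

Let $\Lambda=(\lambda_{uv})$, with zeros at non-edges, and let $P=(I-\Lambda)^{-1}$. The entry $P_{uv}$ is the sum of the weights of the directed paths from $u$ to $v$. Paths of length zero are allowed throughout. Since $X_v=\sum_uP_{uv}\varepsilon_u$, the $k$th cumulant tensor of $X$ is
\begin{equation}\label{eq:cumulant}
K^{(k)}_{v_1\dots v_k}=\sum_{u\in V}\omega^{(k)}_uP_{uv_1}\cdots P_{uv_k},
\end{equation}
where $\omega^{(k)}_u$ is the $k$th cumulant of $\varepsilon_u$. The tensors $S=K^{(2)}$ and $T=K^{(3)}$ are the second and third moments.

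We treat the $\lambda_{uv}$ and $\omega^{(k)}_u$ as independent indeterminates. All ranks are \emph{generic ranks}, taken over the field of rational functions. Thus a matrix has rank less than $r$ exactly when all its $r$-minors vanish on the model.

\begin{problem}
Given a DAG $G$ and a submatrix of a flattening of $K^{(k)}$, determine its generic rank from $G$.
\end{problem}

\subsection{Prior work}

\subsubsection*{Linear Gaussian models}

A \emph{$k$-trek} between $A_1,\dots,A_k\subseteq V$ is a tuple of directed paths $(\pi_1,\dots,\pi_k)$ that start at a common vertex, the \emph{top}, and such that $\pi_j$ ends in $A_j$. A $2$-trek is called a trek. By~\cite{STD}, the rank of $S_{A,D}$ is the minimum of $|Z|+|Z'|$ over all $Z,Z'\subseteq V$ such that every trek between $A$ and $D$ has $\pi_1$ meeting $Z$ or $\pi_2$ meeting $Z'$. The proof combines the Cauchy--Binet formula, the Lindstr\"om--Gessel--Viennot lemma and Menger's theorem. Our separation formulas use the same method.

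\subsubsection*{Linear non-Gaussian models}

The closest earlier work is that of Robeva and Seby~\cite{RS}. They relate systems of $k$-treks to the vanishing of combinatorial hyperdeterminants of subtensors of $K^{(k)}$. These polynomials differ from the minors of flattenings, which are what rank tests examine.

For minors, the known results concern particular matrices. Am\'endola et al.~\cite{ADGHR} treat $2$-minors for polytrees. Schkoda, Robeva and Drton~\cite{SRD} determine the ranks of matrices of cumulants of two variables. Drton et al.~\cite{DGNRW} give graphical conditions for two small determinants, and use a matrix with columns indexed by $\{u,v\}\times\{u,v,w\}$. Gigliotti and Robeva~\cite{GR} study
\[
R_{A,B}=\begin{bmatrix}S_{A,B}&T_{A,B\times V}\end{bmatrix}
\]
and give a sufficient condition for one row to depend on the others.

Vertex cuts also describe the linear combinations of $X_A$ that are independent of $X_B$~\cite{DSZ}, and the ranks of submatrices of $P$, which govern equivalence of models with hidden variables~\cite{DASZ}. We know of no earlier hardness or impossibility theorem for the generic ranks of cumulant flattenings in these models.

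Our negative results borrow three classical techniques. We encode arithmetic by collinearity, in the style of von Staudt and Mn\"ev~\cite{Mnev}. We use the parity construction of Cai, F\"urer and Immerman~\cite{CFI}. Finally, we use a cut-and-paste argument based on the Feferman--Vaught theorem~\cite{Mak}.

\subsection{Notation}

We write $\an(B)$ for the set of vertices with a directed path to $B$, and call $B$ \emph{ancestral} if $\an(B)=B$. A set $U$ is \emph{linked} to $A$ if there are $|U|$ vertex-disjoint directed paths from $U$ to $A$. We abbreviate the submatrix $P_{V,A}$ to $P_A$.

For a set $\cA\subseteq V^d$, let $\Phi_\cA$ be the $V\times\cA$ matrix with entry $P_{va_1}\cdots P_{va_d}$ in row $v$ and column $(a_1,\dots,a_d)$. If $\cB\subseteq V^{k-d}$, then by~\eqref{eq:cumulant} the flattening of $K^{(k)}$ with rows $\cA$ and columns $\cB$ is
\begin{equation}\label{eq:factor}
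K^{(k)}_{\cA,\cB}=\Phi_\cA^T\diag(\omega^{(k)})\,\Phi_\cB .
\end{equation}
In particular, $T_{A,B\times C}=P_A^T\diag(\omega^{(3)})\Phi_{B\times C}$.

\section{Generic ranks of third-moment matrices}\label{sec:main}

We begin with the cases in which separation works.

\begin{theorem}\label{thm:sep}
Let $G$ be a DAG and $A,B,C,D\subseteq V$, with $B\ne\emptyset$. Let $\rho$ be the minimum of $|Z_A|+|Z_C|+|Z_D|$ over all triples of vertex sets such that
\begin{itemize}
\item every trek between $A$ and $D$ has $\pi_1$ meeting $Z_A$ or $\pi_2$ meeting $Z_D$, and
\item every $3$-trek between $A,B,C$ has $\pi_1$ meeting $Z_A$ or $\pi_3$ meeting $Z_C$.
\end{itemize}
Then
\[
\rho\le\rank\begin{bmatrix}S_{A,D}&T_{A,B\times C}\end{bmatrix}\le|B|\,\rho ,
\]
and the rank equals $\rho$ if $|B|=1$ or $A\subseteq C$.
\end{theorem}

To prove that no better choice of separator gives the rank in general, we must say which criteria are allowed. An \emph{instance} is a DAG with a fixed number of marked vertex sets, namely the index sets of the matrix. We consider two classes of criteria.

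The first class consists of formulas that minimize over separators. A \emph{monadic second-order} formula may quantify over vertices, edges, and sets of either, and may refer to incidence and to the marked sets. Such formulas can express that given sets block all paths or treks of a given kind.

\begin{definition}\label{def:sepformula}
A \emph{separator formula} is an expression
\[
\min\{c(|Z_1|,\dots,|Z_s|):\psi(Z_1,\dots,Z_s)\},
\]
where the $Z_j$ are sets of vertices or edges, $\psi$ is a fixed monadic second-order formula, and $c$ is an arbitrary fixed function.
\end{definition}

The second class allows flows in larger auxiliary networks. This matters because the columns of $T_{A,B\times C}$ are pairs, so one might expect separators made of pairs of vertices.

\begin{definition}\label{def:game}
Spoiler and Duplicator play on two instances of equal size with $\ell$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection $F$ between the vertex sets, and Spoiler places the pair on some $v$ and on $F(v)$. The instances are \emph{$\ell$-equivalent} if Duplicator can ensure forever that the pebble pairs define an isomorphism of induced subgraphs respecting the marked sets.
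\end{definition}

Two instances are $\ell$-equivalent exactly when they satisfy the same $\ell$-variable first-order sentences with counting quantifiers~\cite{Hella}. Every quantity definable in fixed-point logic with counting is invariant under $\ell$-equivalence for some fixed $\ell$~\cite{Otto}. By~\cite{ADH}, this includes the value of a minimum cut, a maximum flow, a maximum matching or a linear program, whenever the network or program is itself defined from the instance in that logic. For example, the nodes of the network may be tuples of vertices of a fixed length, with arcs specified through adjacency, ancestry and the marked sets.

The trek separation formula and the number $\rho$ belong to both classes.

Finally, \emph{symbolic determinant identity testing} (SDIT) asks whether a square matrix whose entries are variables, $0$ or $\pm1$ has determinant identically zero.

\begin{definition}\label{def:wild}
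A family of matrices, one for each instance in some class, is \emph{wild} if all of the following hold.
\begin{enumerate}
\item[(a)] Deciding whether the generic rank is less than a given $r$ is equivalent to SDIT under polynomial-time many-one reductions.
\item[(b)] There is $\gamma>0$ such that, for infinitely many $n$, two $\lfloor\gamma n\rfloor$-equivalent instances with $n$ vertices have different generic ranks.
\item[(c)] No separator formula equals the generic rank on all instances.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
The following two families are wild:
\begin{enumerate}
\item the matrices $T_{A,B\times C}$ with $|B|=2$ and $A,C$ arbitrary;
\item the matrices $T_{V,B\times C}$ with $|B|=3$ and $C$ arbitrary.
\end{enumerate}
This remains true for DAGs in which every vertex has at most two children, every directed path has at most three edges, and any two vertices are joined by at most one directed path. In the first family, SDIT already reduces to deciding whether a square matrix $T_{A,B\times C}$ is singular.
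\end{theorem}

\begin{remark}
Property (a) is an obstacle for criteria outside our two classes. Suppose that rank deficiency always had a witness of polynomial size that could be checked in polynomial time. Then SDIT would lie in NP. By Kabanets and Impagliazzo~\cite{KI}, it would follow that NEXP has no polynomial-size Boolean circuits or that the permanent has no polynomial-size arithmetic formulas.
\end{remark}

The theorem rests on the fact that third moments can encode the following linear systems.

\begin{definition}
A \emph{collinearity system} $\Sigma$ consists of finite sets $Y$ and $Q$, an element $q_0\in Q$, and a finite list $M$ of \emph{conditions}. Each condition consists of three pairs $(y,q)\in Y\times Q$ with distinct first entries. Fix algebraically independent $\xi_y$, $y\in Y$. A \emph{solution} is a vector $(z_q)_{q\in Q}$ with $z_{q_0}=0$ such that, in each condition, the three points $(\xi_y,z_q)$ are collinear. The solutions form a vector space over $\mathbb R(\xi)$, whose dimension we denote by $\nu(\Sigma)$.
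\end{definition}

\begin{lemma}\label{lem:encode}
From a collinearity system $\Sigma$ one can construct in polynomial time instances $G_2(\Sigma)$ and $G_3(\Sigma)$, lying in the first and second family of Theorem~\ref{thm:main} respectively, such that in each of them
\[
\rank T_{A,B\times C}=|B|\,|C|-\nu(\Sigma).
\]
Both have $O(|Y|+|Q|+|M|)$ vertices and satisfy the three restrictions on the DAG in that theorem.
\end{lemma}

The same $\xi_y$ may occur in any number of conditions. This is what lets us express identities between polynomials.

\section{Additional matrices}\label{sec:additional}

We now consider flattenings of $K^{(k)}$ with rows $A_1\times\dots\times A_d$ and columns $A_{d+1}\times\dots\times A_k$, where $1\le d<k$.

\begin{definition}
A \emph{format} fixes $k$ and $d$ and labels each index $j\le k$ by $\mathsf 1$, $\ast$ or $\mathsf V$. The label says that $A_j$ is a single vertex, an arbitrary set, or all of $V$. The sets are otherwise chosen independently. The row indices and the column indices are the two \emph{sides}. A side is \emph{simple} if it contains a $\mathsf V$ or contains at most one $\ast$.
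\end{definition}

\begin{theorem}\label{thm:dich}
Fix a format.
\begin{enumerate}
\item Suppose that both sides are simple, or that one side has only labels $\mathsf 1$. On each side choose one index, preferring $\mathsf V$ to $\ast$ and $\ast$ to $\mathsf 1$, and call these indices $\alpha$ and $\beta$. Then, for every DAG, the generic rank is the minimum of $|Z|+|Z'|$ such that every $k$-trek between $A_1,\dots,A_k$ has $\pi_\alpha$ meeting $Z$ or $\pi_\beta$ meeting $Z'$.
\item In every other case, the family of flattenings of this format is wild.
\end{enumerate}
\end{theorem}

Covariance submatrices have format $(\ast\,;\ast)$, and the third-order blocks in~\cite{GR} have format $(\ast\,;\ast,\mathsf V)$. Both fall under the first case.

\subsection*{Polytrees}

Theorem~\ref{thm:main} applies to graphs in which directed paths are unique. If undirected paths are unique too, the difficulty disappears. In a polytree, a tuple of vertices with a common ancestor has exactly one common ancestor in the subtree that it spans. We call this vertex its top, and write $\tp(\cA)$ for the set of tops of tuples in $\cA$.

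\begin{proposition}\label{prop:tree}
If $G$ is a polytree, then for all $\cA\subseteq V^d$ and $\cB\subseteq V^{k-d}$,
\[
\rank K^{(k)}_{\cA,\cB}=\rank S_{\tp(\cA),\tp(\cB)} .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the separation formulas}

We use two standard facts.
\begin{enumerate}
\item[(F1)] The rows of $P_A$ indexed by $U$ are independent if and only if $U$ is linked to $A$. This follows from the Lindstr\"om--Gessel--Viennot lemma; see~\cite{STD}.
\item[(F2)] Let $\Phi,\Phi'$ be matrices with the same row index set, and let the $\omega_v$ be algebraically independent over the field of their entries. Then $\rank\Phi^T\diag(\omega)\Phi'$ is the largest size of a set of rows that is independent in both $\Phi$ and $\Phi'$. Indeed, in the Cauchy--Binet expansion of a minor, different row sets contribute different monomials in $\omega$.
\end{enumerate}

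\begin{lemma}\label{lem:menger}
Let $A,C_1,\dots,C_s,N_1,\dots,N_s\subseteq V$. Let $\Omega_j$ be diagonal with support $N_j$, and suppose that all the nonzero entries of $\Omega_1,\dots,\Omega_s$ are algebraically independent over $\mathbb R(\lambda)$. The rank of
\[
\begin{bmatrix}P_A^T\Omega_1P_{C_1}&\cdots&P_A^T\Omega_sP_{C_s}\end{bmatrix}
\]
is the minimum of $|Z|+\sum_j|Z_j|$ such that, for each $j$, every trek between $A$ and $C_j$ with top in $N_j$ has $\pi_1$ meeting $Z$ or $\pi_2$ meeting $Z_j$.
\end{lemma}

\begin{proof}
Apply (F2) with rows indexed by the pairs $(j,v)$, $v\in N_j$. Row $(j,v)$ of $\Phi$ is $P_{v,A}$, and $\Phi'$ is block diagonal with blocks $P_{N_j,C_j}$. By (F1), the rank is the maximum of $\sum_j|U_j|$ over disjoint sets $U_j\subseteq N_j$ such that each $U_j$ is linked to $C_j$ and their union is linked to $A$.

Form a network from one reversed copy of $G$ and $s$ ordinary copies. For $v\in N_j$, add an arc from $v$ in the reversed copy to $v$ in copy $j$. The maximum above is the largest number of vertex-disjoint paths from $A$ in the reversed copy to the sets $C_j$ in their copies. These paths are the treks in the statement, so Menger's theorem completes the proof.
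\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take new indeterminates $x_b$, $b\in B$, and form
\[
T(x)=\sum_{b\in B}x_bT_{A,\{b\}\times C}=P_A^T\diag(\omega')P_C,
\qquad \omega'_v=\omega^{(3)}_v\sum_{b\in B}x_bP_{vb}.
\]
The vector $\omega'$ has support $\an(B)$. A trek between $A$ and $C$ has its top in $\an(B)$ exactly when it extends to a $3$-trek between $A,B,C$. Hence $[\,S_{A,D}\ \ T(x)\,]$ has rank $\rho$ by Lemma~\ref{lem:menger}. This gives the lower bound. Specializing $x$ shows that $[\,S_{A,D}\ \ T_{A,\{b\}\times C}\,]$ has rank at most $\rho$ for each $b$. This gives the upper bound and the case $|B|=1$.

Now let $A\subseteq C$, and let $L$ be the span of the vectors $P_{v,A}$ with $v\in\an(B)$. Every column of $T_{A,B\times C}$ lies in $L$. By (F2), the submatrix $P_A^T\diag(\omega')P_A$ of $T(x)$ has rank $\dim L$. Thus $T(x)$ and $T_{A,B\times C}$ both have column space $L$, and the rank is $\rho$.
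\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}, part 1]
Let $N=\bigcap_j\an(A_j)$, the set of tops of $k$-treks. If one side has only labels $\mathsf 1$, then the rank and the minimum both equal $1$ when $N\ne\emptyset$, and both equal $0$ otherwise.

Suppose that both sides are simple. Apply (F2) to~\eqref{eq:factor}. Any set $U$ of rows independent in both factors lies in $N$. For $v\in N$, row $v$ of $\Phi_{A_1\times\dots\times A_d}$ is $\eta_v\otimes P_{v,A_\alpha}$ for a nonzero tensor $\eta_v$. If $\alpha$ has label $\mathsf V$, these rows are independent because $P$ is invertible, and every set is linked to $V$. Otherwise $\eta_v$ is a scalar and (F1) applies. In both cases, $U\subseteq N$ is independent exactly when it is linked to $A_\alpha$. The same holds on the other side with $A_\beta$. The rank is therefore the one in Lemma~\ref{lem:menger} with $s=1$, $A=A_\alpha$, $C_1=A_\beta$ and $N_1=N$.
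\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $v$ be a common ancestor of $a_1,\dots,a_d$, and let $\tau$ be the vertex nearest to $v$ in the subtree that they span. Every path from $v$ to an $a_j$ passes through $\tau$. All edges of the subtree therefore point away from $\tau$, which determines $\tau$ independently of $v$. Hence the column of $\Phi_\cA$ indexed by $(a_1,\dots,a_d)$ is a nonzero multiple of $\bigl((P_{v\tau})^d\bigr)_{v\in V}$. Tuples without a common ancestor give zero columns.

Since paths are unique, the entrywise $d$th power of $P$ is the path matrix for the algebraically independent weights $\lambda_{uv}^d$. By (F1), a set of rows of $\Phi_\cA$ is independent exactly when it is linked to $\tp(\cA)$. The same holds for $\cB$, and (F2) gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:encode}}

An \emph{incidence} is a triple $i=(m,y,q)$ such that $(y,q)$ is one of the three pairs of the condition $m$.

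\subsubsection*{The graph $G_2(\Sigma)$}

The vertices are $1$, $2$, $o$, the elements of $Y$, $M$ and $Q$, and four vertices $w_i,p_i,g_i,u_i$ for each incidence $i$. The edges are
\[
o\to1,\quad o\to q_0,\qquad y\to1,\quad y\to2,\qquad m\to1,\qquad q\to2
\]
for all $y\in Y$, $m\in M$ and $q\in Q$, together with
\[
p_i\to m,\quad p_i\to w_i,\qquad g_i\to y,\quad g_i\to w_i,\qquad u_i\to p_i,\quad u_i\to q
\]
for each incidence $i=(m,y,q)$. The marked sets are
\[
A=\{o\}\cup Q\cup\{p_i,g_i,u_i\}_i,\qquad B=\{1,2\},\qquad C=M\cup Q\cup\{w_i\}_i .
\]
The longest paths are $u_i\to p_i\to m\to1$. Each vertex has at most two children, and two children of one vertex have no common descendant. So the three restrictions hold.

The set $A$ is ancestral, so $P_A$ vanishes outside its invertible block $P_{A,A}$. By~\eqref{eq:factor}, the kernel of $T_{A,B\times C}$ is therefore the common kernel of the rows of $\Phi_{B\times C}$ indexed by $A$. For a vector $f=(f_{bc})$, put $f_b(v)=\sum_{c\in C}P_{vc}f_{bc}$. Then $f$ lies in the kernel if and only if
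\begin{equation}\label{eq:row}
\sum_{b\in B}P_{vb}\,f_b(v)=0\qquad\text{for all }v\in A.
\end{equation}
No directed path joins two distinct vertices of $C$, so $f_b(c)=f_{bc}$ for $c\in C$. Define
\begin{equation}\label{eq:coords}
\xi_y=\frac{\lambda_{y1}}{\lambda_{y2}},\qquad
z_q=-\frac{f_1(q)}{\lambda_{q2}},\qquad
\varphi_m(\xi)=\frac{f_2(m)+\xi f_1(m)}{\lambda_{m1}} .
\end{equation}
The $\xi_y$ are algebraically independent. We now go through the equations~\eqref{eq:row}.

The equation at $q\in Q$ says that $f_2(q)=0$. Given this, the equation at $o$ says that $z_{q_0}=0$.

Fix an incidence $i=(m,y,q)$ and drop the subscript $i$. We have $f_b(p)=\lambda_{pm}f_b(m)+\lambda_{pw}f_b(w)$ and $f_b(g)=\lambda_{gw}f_b(w)$. The equations at $p$ and $g$ say that
\[
f_1(p)=0,\qquad f_2(w)=-\xi_yf_1(w).
\]
They determine $f_1(w)$ and $f_2(w)$ from $f_1(m)$, impose nothing else, and give
\begin{equation}\label{eq:port}
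f_2(p)=\lambda_{pm}\bigl(f_2(m)+\xi_yf_1(m)\bigr)=\lambda_{pm}\lambda_{m1}\varphi_m(\xi_y).
\end{equation}
Since $f_1(p)=f_2(q)=0$, we have $f_1(u)=\lambda_{uq}f_1(q)$ and $f_2(u)=\lambda_{up}f_2(p)$. The left side of~\eqref{eq:row} at $u$ is thus
\begin{align}
(\lambda_{up}\lambda_{pm}\lambda_{m1})\,\lambda_{uq}f_1(q)
&+(\lambda_{uq}\lambda_{q2})\,\lambda_{up}f_2(p)\notag\\
&=\lambda_{up}\lambda_{uq}\lambda_{pm}\lambda_{m1}\lambda_{q2}\,\bigl(\varphi_m(\xi_y)-z_q\bigr).\label{eq:wire}
\end{align}
As in Example~\ref{ex}, the two terms carry the same edge weights.

Consequently, a kernel vector is the same as a vector $z$ with $z_{q_0}=0$, together with affine functions $\varphi_m$ such that $\varphi_m(\xi_y)=z_q$ for every incidence. Such a function $\varphi_m$ exists exactly when the three points of $m$ are collinear, and it is then unique. So the kernel has dimension $\nu(\Sigma)$.

\subsubsection*{The graph $G_3(\Sigma)$}

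Start from $G_2(\Sigma)$, add a vertex $3$, and replace every edge $y\to1$ by $y\to3$. For each $v\in Q\cup\{p_i\}_i$, add a source $v'$ with children $v$ and $3$. Keep $C$, and set $A=V$ and $B=\{1,2,3\}$. The three restrictions still hold, and the kernel is again given by~\eqref{eq:row}. Define $z_q$ as before, and put
\[
\xi_y=\frac{\lambda_{y3}}{\lambda_{y2}},\qquad
\varphi_m(\xi)=\frac{f_2(m)+\xi f_3(m)}{\lambda_{m1}} .
\]
The equations at $1,2,3$, at $y\in Y$ and at the $w_i$ are trivial, because these vertices are not in $\an(B)\cap\an(C)$. Those at $m$, $q$ and $q'$ say that $f_1(m)=f_2(q)=f_3(q)=0$. Those at $p$, $p'$ and $g$ say that
\[
f_1(p)=0,\qquad f_3(p)=0,\qquad f_2(w)=-\xi_yf_3(w).
\]
These determine the three values $f_b(w)$, impose nothing else, and again give $f_2(p)=\lambda_{pm}\lambda_{m1}\varphi_m(\xi_y)$. Neither $o$ nor $u$ is an ancestor of $3$. Their equations therefore say $z_{q_0}=0$ and, by~\eqref{eq:wire}, $\varphi_m(\xi_y)=z_q$. The kernel has dimension $\nu(\Sigma)$.\qed

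\subsection{Proof of Theorem~\ref{thm:main}}

We write $G(\Sigma)$ for either construction.

\subsubsection*{Gates}

Fix distinct $y_0,y_1,y_2\in Y$. For $y\ne y_0,y_1$ put
\[
x_y=\frac{\xi_y-\xi_{y_0}}{\xi_{y_1}-\xi_{y_0}} .
\]
These quantities are algebraically independent. The condition $\{(y_0,a),(y_1,b),(y,c)\}$ says that $z_c=(1-x_y)z_a+x_yz_b$. Taking $a=q_0$ gives a \emph{multiplication gate} $z_c=x_yz_b$. Taking $b=q_0$ gives $z_c=(1-x_y)z_a$.

Let $x=x_{y_2}$ and introduce new unknowns $z_{\bar a},z_{\bar b}$. The three conditions
\[
z_a=(1-x)z_{\bar a},\qquad z_b=xz_{\bar b},\qquad z_c=(1-x)z_{\bar a}+xz_{\bar b}
\]
determine the new unknowns and impose exactly $z_c=z_a+z_b$. This \emph{addition gate} also provides subtraction, and, using $z_{q_0}=0$, negation and equality. A gate whose output is a new unknown adds equally many conditions and unknowns, and all the unknowns that it adds are determined by its inputs.

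\subsubsection*{Property (a)}

A \emph{branching program} is a DAG with a start vertex, an end vertex, and edges labeled by variables or $\pm1$. Its value is the sum, over paths from start to end, of the products of the labels. Up to sign, this value is a minor of the identity matrix minus the weighted adjacency matrix. Conversely, a branching program for a symbolic determinant can be constructed in polynomial time~\cite{MV}. So SDIT is equivalent to testing whether a branching program has value zero.

Take a program with value $F$, and represent its variables by distinct $x_y$. Begin with the unknowns $z_{q_0}$ and $z_*$. Going through the program in topological order, use gates to create a new unknown equal to $Fz_*$. Then identify this unknown with $z_{q_0}$. Every solution is determined by $z_*$, subject only to $Fz_*=0$. Hence $\nu(\Sigma)=1$ if $F=0$, and $\nu(\Sigma)=0$ otherwise. By Lemma~\ref{lem:encode}, $F=0$ if and only if the rank is less than $|B||C|$. In this system $|Q|=|M|+1$. So in $G_2(\Sigma)$,
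\[
|A|=1+|Q|+9|M|=10|M|+2=2\bigl(4|M|+|Q|\bigr)=|B||C|,
\]
and the matrix is square.

For the reverse reduction, let $J$ be any flattening of a fixed order $k$. By~\eqref{eq:cumulant}, each entry of $J$ has a branching program of polynomial size. We may assume that $r$ is at most the number of rows. The rank of $J$ is less than $r$ exactly when $\det(UJU')=0$, where $U,U'$ are matrices of new variables with $r$ rows and $r$ columns respectively. Substituting programs for the entries of $UJU'$ into a program for the $r\times r$ determinant gives a program of polynomial size.

\subsubsection*{Property (b)}

There are $\kappa>0$ and infinitely many connected $3$-regular graphs $H$, on $h$ vertices say, in which every set $U$ of at most $h/2$ vertices has at least $\kappa|U|$ edges leaving it~\cite{HLW}. Delete at most $\ell$ vertices and edges in total from such a graph. If all remaining components have at most $h/2$ vertices, counting the edges that leave them gives $\kappa(h-\ell)\le3\ell$. We fix $\ell=\lfloor\kappa h/(\kappa+4)\rfloor$. Then any such deletion leaves a unique \emph{large component}, with more than $h/2$ vertices.

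Identify $V(H)$ with $\mathbb Z/h$ and orient the edges arbitrarily. For $\sigma\in\mathbb F_2^{V(H)}$ we define a system $\Sigma_\sigma$. The set $Y$ consists of $y_0,y_1,y_2$ and the pairs $(e,\eta)\in E(H)\times\mathbb F_2$. Put
\[
\delta_{e,\eta}=x_{(e,\eta)}-x_{(e,\eta+1)}=(-1)^\eta\delta_{e,0}.
\]
There is an unknown $z_v$ for each $v\in V(H)$. For each $v$, consider the four assignments $\mu$ of elements of $\mathbb F_2$ to the edges at $v$ with $\sum_e\mu_e=\sigma_v$. For each of them, impose
\begin{equation}\label{eq:cfi}
z_{v+1}\prod_{e\text{ into }v}\delta_{e,\mu_e}=z_v\prod_{e\text{ out of }v}\delta_{e,\mu_e}.
\end{equation}
We do this with a block of boundedly many gates, whose auxiliary unknowns are private to the block $(v,\mu)$. All blocks at $v$ use the same arrangement of gates, for every $\mu$ and $\sigma$. They differ only in that $(e,\mu_e)$ supplies the first term of $\delta_{e,\mu_e}$ and $(e,\mu_e+1)$ supplies the second. The graph $G(\Sigma_\sigma)$ has $n=\Theta(h)$ vertices, where $n$ does not depend on $\sigma$.

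Each of the four equations~\eqref{eq:cfi} at $v$ is equivalent to
\[
z_{v+1}=(-1)^{\sigma_v}z_v\prod_{e\text{ out of }v}\delta_{e,0}\prod_{e\text{ into }v}\delta_{e,0}^{-1}.
\]
Going once around $\mathbb Z/h$, all the $\delta_{e,0}$ cancel. So $\nu(\Sigma_\sigma)$ is $1$ if $\sum_v\sigma_v=0$ and is $0$ otherwise. Write $\mathbf 1_v$ for the indicator vector of $v$, and fix a vertex $v_0$. The instances $G=G(\Sigma_0)$ and $G'=G(\Sigma_{\mathbf 1_{v_0}})$ have different ranks. We show that they are $\ell$-equivalent, following the strategy of~\cite{CFI}.

The \emph{cell} of an edge $e$ of $H$ is $\{(e,0),(e,1)\}$. The cell of a vertex $v$ of $H$ consists of all vertices of the DAG that arise from the conditions, incidences and private unknowns of the blocks at $v$. All other vertices of the DAG are \emph{fixed}.

For $\theta\in\mathbb F_2^{E(H)}$, let $(\partial\theta)_v=\sum_{e\ni v}\theta_e$. Suppose that $\partial\theta=\mathbf 1_{v_0}+\mathbf 1_r$ for some vertex $r$. Let $F_\theta$ be the identity on fixed vertices, send $(e,\eta)$ to $(e,\eta+\theta_e)$, and for $v\ne r$ send the block $(v,\mu)$ of $G$ to the block $(v,(\mu_e+\theta_e)_e)$ of $G'$. By construction, $F_\theta$ is an isomorphism of marked graphs between $G$ and $G'$ with the cell of $r$ removed.

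Let $W$ be the set of vertices and edges of $H$ whose cells carry a pebble. Duplicator maintains a vector $\theta$ and a vertex $r$ such that
\begin{itemize}
\item $\partial\theta=\mathbf 1_{v_0}+\mathbf 1_r$,
\item $r$ lies in the large component of $H-W$, and
\item $F_\theta$ matches all pebble pairs.
\end{itemize}
Initially $\theta=0$ and $r=v_0$. Picking up a pair preserves these properties and leaves $|W|\le\ell-1$.

For each vertex or edge $a$ of $H$, the large component of $H-(W\cup\{a\})$ lies inside that of $H-W$. Choose a path in $H-W$ from $r$ to a vertex $r_a$ of this smaller component, and add its edge indicator to $\theta$ to obtain $\theta_a$. Then $\partial\theta_a=\mathbf 1_{v_0}+\mathbf 1_{r_a}$ and $r_a\neq a$. The path uses no edge in $W$ and no edge incident to a vertex in $W$, so $F_{\theta_a}$ agrees with $F_\theta$ on all pebbled cells.

Duplicator plays the bijection that is the identity on fixed vertices and equals $F_{\theta_a}$ on the cell of each $a$. If Spoiler chooses a vertex in the cell of $a$, she continues with $(\theta_a,r_a)$. If he chooses a fixed vertex, she keeps $(\theta,r)$. The three properties persist, so Duplicator wins. Since $\ell=\Theta(n)$, this proves (b).

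\subsubsection*{Property (c)}

We use the composition theorem for monadic second-order logic~\cite{Mak} in the following form. Fix a quantifier depth, a number of marked sets of vertices or edges, and a number of named vertices. Graphs with these data fall into finitely many \emph{types}, according to the sentences of that depth that they satisfy. If two such graphs are glued along their named vertices, and their marks agree there, then the type of the result depends only on the two types.

For $\sigma\in\{0,1\}^n$, let $F_\sigma=x^n+\sum_{j=1}^{n}\sigma_jx^{n-j}$, where $x=x_{y_2}$. Horner's rule imposes $z_{\rm out}=F_\sigma z_{\rm in}$ with $O(n)$ gates and $Y=\{y_0,y_1,y_2\}$. Let $\Sigma_{\sigma,\tau}$ impose this equation for both $\sigma$ and $\tau$, with separate auxiliary unknowns. Then $\nu(\Sigma_{\sigma,\tau})$ is $1$ if $\sigma=\tau$ and is $0$ otherwise.

The instance $G_{\sigma,\tau}=G(\Sigma_{\sigma,\tau})$ is glued from a left piece that depends only on $\sigma$ and a right piece that depends only on $\tau$. The pieces share $B$, $o$, $Y$, the three vertices of $Q$ for $z_{q_0},z_{\rm in},z_{\rm out}$, and, in $G_3$, the three corresponding primed sources. We name these vertices and assign the edges between them to the right piece.

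Suppose that a separator formula $(\psi,c)$ gives the rank. For each $\sigma$, choose an optimal tuple $Z^\sigma=(Z_1^\sigma,\dots,Z_s^\sigma)$ in $G_{\sigma,\sigma}$. Record
\begin{itemize}
\item the type of the left piece with $Z^\sigma$ marked, at the quantifier depth of $\psi$, and
\item the number of elements of each $Z_j^\sigma$, and of $C$, in the left piece.
\end{itemize}
There are $O(n^{s+1})$ possible records. For large $n$, two words $\sigma\ne\tau$ therefore have the same record.

In $G_{\sigma,\tau}$, use $Z^\sigma$ on the left piece and $Z^\tau$ on the right piece. They agree on the named vertices, because the two recorded types are equal. By the composition theorem the resulting tuple satisfies $\psi$, and its sets have the same sizes as those of $Z^\tau$. So the rank for $G_{\sigma,\tau}$ is at most the rank for $G_{\tau,\tau}$. But $|C|$ is the same in both instances, and by Lemma~\ref{lem:encode} these ranks are $|B||C|$ and $|B||C|-1$. This contradiction completes the proof of Theorem~\ref{thm:main}.\qed

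\subsection{Proof of Theorem~\ref{thm:dich}, part 2}

After transposing if necessary, the column side has no $\mathsf V$ and at least two labels $\ast$, and the row side has a label other than $\mathsf 1$. Add to $G_3(\Sigma)$ a vertex $\zeta$ that is a child of every other vertex. On the column side, assign $B$ and $C$ to two indices labeled $\ast$, and assign $\{\zeta\}$ to the others. On the row side, assign $\{\zeta\}$ to the indices labeled $\mathsf 1$ and the whole vertex set to the others.

Every $P_{v\zeta}$ is nonzero. As in the proof of part 1, the row factor $\Phi_\cA$ in~\eqref{eq:factor} has independent rows. The column factor is $\Phi_{B\times C}$ with its rows rescaled by nonzero factors and with a zero row added for $\zeta$. So the flattening has rank $3|C|-\nu(\Sigma)$. The proofs of (a), (b) and (c) now apply unchanged, with $\zeta$ as one more fixed vertex in (b) and one more named vertex in (c).\qed

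\section{Applications}\label{sec:app}

\subsection*{Rank tests with hidden variables}

Suppose that only the variables in $O\subseteq V$ are observed. The matrices $R_{A,B}$ of~\cite{GR} lose no rank when their last index is restricted to $O$.

\begin{corollary}\label{cor:R}
Let $G$ be a DAG and $A,B\subseteq O$. The generic rank of $[\,S_{A,B}\ \ T_{A,B\times O}\,]$ is the smallest size of a set of vertices, observed or hidden, that meets every directed path from $\an(B)$ to $A$.
\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:sep}, the second block has column space $L$, the span of the $P_{v,A}$ with $v\in\an(B)$. The columns of $S_{A,B}$ also lie in $L$. Now apply (F1) and Menger's theorem.
\end{proof}

For $O=V$ this determines all rank constraints on the matrices $R_{A,B}$. For example, the parents of $v$ meet every path from the non-descendants $\nd(v)$ to $\pa(v)\cup\{v\}$, which recovers the rank conditions in the main theorem of~\cite{GR}. The cut in Corollary~\ref{cor:R} is the one that Dai, Spirtes and Zhang~\cite{DSZ} obtain from independence tests.

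Another natural statistic is the rank of the full flattening of the observed fourth cumulants. Flattenings of this kind are used to test for latent confounding~\cite{SD}.

\begin{corollary}
Given a DAG and a set $O$, deciding whether $K^{(4)}_{O\times O,O\times O}$ has generic rank less than $\binom{|O|+1}2$ is polynomial-time equivalent to SDIT.
\end{corollary}

\begin{proof}
In $G_3(\Sigma)$, give each $c\in C$ a new child $c^+$, and let $O=B\cup C^+$. All vertices of $O$ are sinks. For any two distinct vertices that are both in $B$ or both in $C^+$, add a source with these two children.

By (F2), the rank in question is the dimension of the span of the symmetric matrices $P_{v,O}\otimes P_{v,O}$. Those of the vertices in $O$ and of the new sources span all symmetric matrices with zero $B\times C^+$ block. The $B\times C^+$ blocks of the others are the rows of $\Phi_{B\times C}$, up to column scaling. So the rank is $\binom{|O|+1}2-\nu(\Sigma)$, and both reductions in the proof of (a) apply.
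\end{proof}

\subsection*{Patterns of rank constraints}

By the proof of Lemma~\ref{lem:menger}, the row matroid of a covariance submatrix is a gammoid, that is, a matroid defined by disjoint paths in a network. Third moments allow every pattern that occurs for rational vectors.

\begin{corollary}
Every matroid representable over $\mathbb Q$ is a contraction of the generic row matroid of a matrix $T_{A',B\times C}$ with $|B|=2$, for some DAG.
\end{corollary}

\begin{proof}
Represent the matroid by integer linear forms $L_1,\dots,L_n$ in free unknowns $z_1,\dots,z_r$. Compute each $L_j(z)$ with gates, and feed it into a multiplication gate $m_j$ with a new output. In $G_2(\Sigma)$, add a source $o_j$ whose only child is $m_j$, and let $A'=A\cup\{o_1,\dots,o_n\}$.

The set $A$ is still ancestral, so the common kernel of its rows is the solution space, with coordinates $z_1,\dots,z_r$. Row $o_j$ acts on this space as a nonzero multiple of $f_1(m_j)$. By~\eqref{eq:coords}, this is a nonzero multiple of the slope of $\varphi_{m_j}$, which is $L_j(z)/(\xi_{y_1}-\xi_{y_0})$. Contracting $A$ therefore gives the matroid of $L_1,\dots,L_n$.
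\end{proof}

\section{Discussion}\label{sec:disc}

Among the formats of Section~\ref{sec:additional}, we have determined which admit a trek separation formula. For third moments, two slices with unrestricted $A$ and $C$ already encode every symbolic determinant. The rank for a given graph can still be found with high probability by evaluating at random parameters. What fails is a description by the criteria of Section~\ref{sec:main}. A test that needs such a description can include the row variables in the last index, since Theorem~\ref{thm:sep} then applies.

Several cases remain open. We have not settled $T_{V,B\times C}$ with $|B|=2$, which lies between Theorems~\ref{thm:sep} and~\ref{thm:main}. Our negative results need matrices of growing size, so they do not exclude a graphical description of minors of any one fixed size. Theorem~\ref{thm:dich} assumes that the index sets are chosen independently, and the first two corollaries of Section~\ref{sec:app} show that relations between them can lead to either a cut formula or hardness. Finally, it would be useful to know which classes of DAGs beyond polytrees have separation formulas for all flattenings.

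\end{document}
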